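# Past and Future Without the Present: Punctured State Information in a State-Dependent MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the state-dependent multiple access channel (MAC) with degraded message sets studied by Zaidi, Piantanida and Shamai. The states are i.i.d., and the encoder that sends both messages knows them noncausally. We let each input symbol of the other encoder depend on all the states, past and future, except the present one. Such a symbol is independent of the state that it meets. For finite alphabets and vanishing average error probability, we show that this is the only restriction: the capacity region equals that of noncausal codes in which this encoder's input and the state are asymptotically independent on time average. This operational characterization yields a single-letter sum capacity for every such channel, and a single-letter capacity region for a semideterministic class. In particular, the single-user capacity is the Gel'fand–Pinsker expression maximized over inputs that are independent of the state. The coding scheme runs a protocol for nonlocal boxes by means of iterated hat-guessing sums. In the Gaussian case with additive Gaussian interference, where neither the past alone nor the future alone helps this encoder, the two together give the interference-free capacity region.

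## I. Introduction

States learned too late to be matched by the input can still be useful in a network. In [1], Lapidoth and Steinberg show that they can enlarge the capacity region of a MAC, because the encoders can describe them to the decoder. In [2], Somekh-Baruch, Shamai and Verdú solve the MAC in which Encoder 1 knows the states noncausally and sends a common and an individual message, while Encoder 2 knows only the common message. In [3], [4], Zaidi, Piantanida and Shamai also give Encoder 2 the past states. They prove that the capacity region is then the union of the sets

$$
\begin{aligned}
R_1&\le I(U;Y|V,X_2)-I(U;S|V,X_2),\\
R_c+R_1&\le I(U,V,X_2;Y)-I(U,V,X_2;S)
\end{aligned}\tag{1}
$$

over all measures under which $X_2$ is independent of $S$. The handicap of Encoder 2 appears twice in (1). Its input is independent of the state, and its input is part of the codeword that the decoder tests against the output.

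In this paper we ask how much of this handicap is due to not seeing the *present* state. More precisely, let $S^{\setminus i}=(S_j)_{j\ne i}$, and let Encoder 2 send $X_{2,i}=\phi_{2,i}(W_c,S^{\setminus i})$. We call this *punctured* state information. The index $i$ is best read as a frequency or a location: $n$ transmitters share $W_c$, and each senses every band except the one in which it transmits.

The future alone gives (1) again, by time reversal. We show that past and future together remove the second handicap and leave exactly the first (Theorem 1). Single-letter formulas follow for the sum capacity of every discrete memoryless MAC (Theorem 2) and for the whole region of a semideterministic class (Theorem 3). For a single user, the capacity is

$$
\max_{P_{U,X|S}:\ X\perp S}\ \big[I(U;Y)-I(U;S)\big],\tag{2}
$$

which is the formula of Gel'fand and Pinsker [5] with one added constraint. We also determine the Gaussian capacity region (Theorem 4). We do not obtain a single-letter form of the whole region for an arbitrary channel; Remark 4 explains the obstacle.

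Earlier models between strictly causal and noncausal knowledge include causal knowledge [6] and finite look-ahead [7], [8], both of which reveal the present state. To our knowledge the punctured model has not been studied. Its observation pattern is that of hat-guessing games [9], [10], from which we borrow the use of a sum of all hidden values. We also use the protocol by which Forster and Wolf [11] approximate bipartite non-signaling correlations with Popescu–Rohrlich boxes. Non-signaling correlations have been studied as an extra resource for channels with state [12]. Here no such resource is given, and the boxes are made from the states themselves.

## II. System Model and Definitions

The channel is a memoryless MAC $W_{Y|X_1,X_2,S}$ whose states are i.i.d. with law $Q_S$. The messages $W_c$ and $W_1$ are uniform on $\mathcal W_c$ and $\mathcal W_1$, independent of each other and of the states. We write $[d]=\{1,\dots,d\}$, $\perp$ for independence, $h_2$ for binary entropy and $\|\cdot\|_{\rm TV}$ for total variation distance. Logarithms are binary.

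**Definition 1.** A code of length $n$ consists of an encoder $X_1^n=\phi_1(W_c,W_1,S^n)$, an encoder $X_2^n=\phi_2(W_c,S^n)$, and a decoder that estimates $(W_c,W_1)$ from $Y^n$ alone. With no further restriction the code is *noncausal*. It is *punctured* if each $X_{2,i}$ is a function of $(W_c,S^{\setminus i})$, and *strictly causal* if each $X_{2,i}$ is a function of $(W_c,S^{i-1})$.

A nonnegative pair $(R_c,R_1)$ is achievable if, for every $\epsilon>0$, some code has average error probability at most $\epsilon$ and rates $\frac1n\log|\mathcal W_c|\ge R_c-\epsilon$ and $\frac1n\log|\mathcal W_1|\ge R_1-\epsilon$. The three classes of codes give closed regions $\mathcal C_{\rm sc}\subseteq\mathcal C_{\rm p}\subseteq\mathcal C_{\rm nc}$.

**Definition 2.** Let $T$ be uniform on $[n]$ and independent of everything else. The *imbalance* of a code is

$$
\big\|P_{S_T,X_{2,T}}-Q_S\times P_{X_{2,T}}\big\|_{\rm TV}.
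$$

The region $\mathcal C_{\rm bal}$ is defined as $\mathcal C_{\rm nc}$ is, with the added requirement that the imbalance be at most $\epsilon$.

Imbalance is only an average. In a noncausal code of imbalance zero, $X_{2,i}$ may depend on $S_i$ for every value of the message and of the other states.

We use the standard covering, packing, conditional typicality, functional representation and support lemmas of [13]. We also use the following consequence of the channel coding theorem.

**Fact 1.** On a memoryless MAC with independent inputs $A_1,A_2$ and output $Y$, the pair $(I(A_1;Y),I(A_2;Y))$ is achievable with i.i.d. random codebooks, each message being decoded with the other treated as noise.

## III. Discrete Memoryless Case

Throughout this section all alphabets are finite.

### A. Capacity Region

**Theorem 1.** *For every discrete memoryless state-dependent MAC, $\mathcal C_{\rm p}=\mathcal C_{\rm bal}$.*

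*Remark 1.* The converse is immediate. In a punctured code $X_{2,i}\perp S_i$, and all $S_i$ have the same law, so the imbalance is zero. For achievability, we apply a nearly balanced code to randomly permuted coordinates. After a small correction, the permutation and the input block of Encoder 2 are each independent of the state block, although jointly they depend on it. We then produce this correlation in many blocks at once. Each input block is computed from the *other* state blocks, and all the permutations are computed from one variable $K$ of negligible rate. An outer code absorbs the decoder's ignorance of $K$.

We need two lemmas. An *additive protocol* with secret $\pi$ consists of finite cyclic groups $\mathbb G_1,\dots,\mathbb G_D$, functions $g_\ell$ with values in $\mathbb G_\ell$, and output maps $\alpha,\beta$. It is run by drawing independent uniform $K_\ell\in\mathbb G_\ell$ and setting

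$$
F_\ell=K_\ell-g_\ell(\pi,K_1,\dots,K_{\ell-1}),\qquad \ell=1,\dots,D.
$$

The *public output* is $\alpha(K_1,\dots,K_D)$ and the *private output* is $\beta(F_1,\dots,F_D)$. The groups and the output maps do not depend on $\pi$.

The first lemma and its induction are due to Forster and Wolf [11, Lemma 4]. We include a short proof of the form that we need.

**Lemma 1.** *For every $d\ge2$ and $\eta>0$ there is an additive protocol, with outputs in $[d]$, whose secret is an arbitrary permutation $\pi$ of $[d]$ and which has the following property. The public output $\alpha$ is uniform, and $\Pr\{\beta\ne\pi(\alpha)\}\le\eta$ for every $\pi$.*

**Proof:** For $d=2$, identify $[2]$ with $\mathbb Z_2$. Then $\pi(k)=k-c$ for some $c$, and one round with $g_1=c$ is exact.

Let $d\ge3$. Begin with one round in $\mathbb Z_d$ with $g_1=0$, and put $\alpha_0=K_1$ and $\beta_0=F_1$. Suppose that $\alpha_t$ is a function of the $K$'s drawn so far and $\beta_t$ is a function of the $F$'s so far. Let $\pi_t$ be $\pi$ followed by the exchange of $\pi(\alpha_t)$ and $\beta_t$, so that $\pi_t(\alpha_t)=\beta_t$. Let $e_j:[d-1]\to[d]\setminus\{j\}$ be the increasing bijection.

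In fresh rounds, run the protocol for $d-1$ with error $\eta/4$ and secret $e_{\beta_t}^{-1}\circ\pi_t\circ e_{\alpha_t}$. This is allowed, because that secret is a function of $\pi$ and the earlier $K$'s. From its outputs $\alpha',\beta'$ define

$$
\alpha_{t+1}=e_{\alpha_t}(\alpha'),\qquad \beta_{t+1}=e_{\beta_t}(\beta').
$$

Given the earlier rounds, $\alpha_{t+1}$ is uniform on $[d]\setminus\{\alpha_t\}$, and $\beta_{t+1}=\pi_t(\alpha_{t+1})$ except with probability at most $\eta/4$. In particular, every $\alpha_t$ is uniform on $[d]$.

On $[d]\setminus\{\alpha_t\}$, the maps $\pi_t$ and $\pi$ agree everywhere if $\beta_t=\pi(\alpha_t)$, and at all but one point otherwise. Hence $p_t=\Pr\{\beta_t\ne\pi(\alpha_t)\}$ satisfies

$$
p_{t+1}\le \frac{p_t}{d-1}+\frac\eta4 .
$$

Thus $p_t\le2^{-t}+\eta/2$, and we stop when $2^{-t}\le\eta/2$. $\square$

The second lemma realizes such protocols with punctured observations.

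**Lemma 2.** *Let $\Theta,A,X$ be finite-valued random variables with $A\perp\Theta$ and $X\perp\Theta$, and let $\eta>0$. For some $L$, given i.i.d. copies $\Theta_1,\dots,\Theta_L$ of $\Theta$, there are an independent finite-valued seed $\Omega$ and variables $K$ and $(A_p,X_p)_{p\in[L]}$ such that:*

*(a) $K$ is a function of $(\Omega,\Theta^L)$ with at most $2^{\eta L}$ values, and every $A_p$ is a function of $K$;*

*(b) $X_p$ is a function of $\Omega$ and $(\Theta_q)_{q\ne p}$;*

*(c) $\|P_{\Theta_p,A_p,X_p}-P_{\Theta,A,X}\|_{\rm TV}\le\eta$ for every $p$.*

**Proof:** *Step 1: reduction to permutations.* Take $d\ge\max\{2,\,2|\mathcal A||\mathcal X|/\eta\}$. Choose maps $u:[d]\to\mathcal A$ and $v:[d]\to\mathcal X$ with

$$
|u^{-1}(a)|\ge\lfloor dP_A(a)\rfloor,\qquad |v^{-1}(x)|\ge\lfloor dP_X(x)\rfloor .
$$

For $\theta$ in the support of $\Theta$, put $n_\theta(a,x)=\lfloor dP_{A,X|\Theta}(a,x|\theta)\rfloor$. The two independence assumptions give

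$$
\sum_x n_\theta(a,x)\le|u^{-1}(a)|,\qquad \sum_a n_\theta(a,x)\le|v^{-1}(x)| .
$$

So some permutation $\pi_\theta$ of $[d]$ maps at least $n_\theta(a,x)$ points of $u^{-1}(a)$ into $v^{-1}(x)$, for all $(a,x)$ at once. For uniform $\alpha$, the law of $(u(\alpha),v(\pi_\theta(\alpha)))$ is then within $|\mathcal A||\mathcal X|/d\le\eta/2$ of $P_{A,X|\Theta=\theta}$. Take the protocol of Lemma 1 with error $\eta/2$, and let $D$ be its number of rounds.

*Step 2: one axis for each round.* Let $L=B^D$ for an integer $B$, and index the copies by $p\in[B]^D$. Let $\lambda_\ell(p)$ be the line through $p$ parallel to axis $\ell$. For each $\ell$, give each line $\lambda$ parallel to that axis an independent uniform seed $\Omega_\lambda\in\mathbb G_\ell$. Let $\Omega$ be the collection of these seeds. For $\ell=1,\dots,D$ in turn, define

$$
\begin{aligned}
c_\ell(p)&=g_\ell\big(\pi_{\Theta_p},K_1(p),\dots,K_{\ell-1}(p)\big),\\
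K_\ell(p)&=\Omega_{\lambda_\ell(p)}+\sum_{q\in\lambda_\ell(p)}c_\ell(q),\\
F_\ell(p)&=\Omega_{\lambda_\ell(p)}+\sum_{q\in\lambda_\ell(p),\,q\ne p}c_\ell(q)\;=\;K_\ell(p)-c_\ell(p).
\end{aligned}
$$

Let $K$ be the collection of all $K_\ell(p)$, and set

$$
A_p=u\big(\alpha(K_1(p),\dots,K_D(p))\big),\qquad X_p=v\big(\beta(F_1(p),\dots,F_D(p))\big).
$$

*Step 3: verification.* Each $K_\ell$ is constant along axis $\ell$. So the logarithm of the number of values of $K$ is at most $(L/B)\sum_\ell\log|\mathbb G_\ell|$, and (a) holds for large $B$.

By induction on $\ell$, the variable $c_\ell(q)$ depends only on $\Omega$ and on those $\Theta_{q'}$ with $q'_j=q_j$ for all $j\ge\ell$. Likewise, $K_\ell(q)$ depends only on $\Omega$ and on those $\Theta_{q'}$ with $q'_j=q_j$ for all $j>\ell$. Every $q$ in the sum defining $F_\ell(p)$ has $q_\ell\ne p_\ell$. Hence $F_\ell(p)$ does not depend on $\Theta_p$, which proves (b).

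Given $\Theta^L$ and the seeds of the axes before $\ell$, the variable $K_\ell(p)$ is uniform. So, given $\Theta_p=\theta$, the variables $(K_\ell(p),F_\ell(p))_{\ell\le D}$ are distributed exactly as a run of the protocol with secret $\pi_\theta$. Lemma 1 and Step 1 now give (c). $\square$

**Proof of Achievability:** Let $(R_c,R_1)\in\mathcal C_{\rm bal}$ and $0<\epsilon<1/4$. Take a noncausal code of some length $k$, with rates $r_c\ge R_c-\epsilon$ and $r_1\ge R_1-\epsilon$, whose error probability and imbalance are at most $\epsilon$. Let $P=P_{X_{2,T}}$ for this code.

**Inner Code:** Use the code $t$ times independently, and put $m=kt$. Denote the resulting encoders again by $\phi_1,\phi_2$, the messages by $M=(M_c,M_1)$, and the length-$m$ sequences by $\mathbf s^\circ,\mathbf x_1^\circ,\mathbf x_2^\circ,\mathbf y^\circ$. Fano's inequality gives

$$
H(M|\mathbf y^\circ)\le m\,[h_2(\epsilon)+\epsilon(r_c+r_1)],
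$$

and hence also $r_c+r_1\le2(1+\log|\mathcal Y|)$.

Draw $\boldsymbol\xi\sim P^m$ independently, and let $\tau$ be the joint type of $(\mathbf s^\circ,\boldsymbol\xi)$. By a fixed rule, change as few entries of $\mathbf x_2^\circ$ as possible to obtain a sequence $\mathbf x_2'$ such that $(\mathbf s^\circ,\mathbf x_2')$ has type $\tau$. The fraction of changed entries is the total variation distance between $\tau$ and the type of $(\mathbf s^\circ,\mathbf x_2^\circ)$, since both types have the same state marginal. By the law of large numbers these types tend to $Q_S\times P$ and $P_{S_T,X_{2,T}}$. Fix $t$ so large that the expected fraction is at most $2\epsilon$.

Let $\mathbf y'$ be the channel output for $(\mathbf x_1^\circ,\mathbf x_2',\mathbf s^\circ)$, coupled so as to equal $\mathbf y^\circ$ at the unchanged positions. Fano's inequality at each position and concavity give $H(\mathbf y^\circ|\mathbf y')\le m[h_2(2\epsilon)+2\epsilon\log|\mathcal Y|]$. Therefore

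$$
H(M|\mathbf y')\le H(M|\mathbf y^\circ)+H(\mathbf y^\circ|\mathbf y')\le m\gamma(\epsilon),\tag{3}
$$

where $\gamma(\epsilon)$ depends only on $\epsilon$ and $|\mathcal Y|$, and tends to $0$ with $\epsilon$.

Let $\Pi$ be an independent uniform permutation of the $m$ coordinates, and put

$$
(\mathbf s,\mathbf x_1,\mathbf x_2,\mathbf y)=(\Pi^{-1}\mathbf s^\circ,\ \Pi^{-1}\mathbf x_1^\circ,\ \Pi^{-1}\mathbf x_2',\ \Pi^{-1}\mathbf y').
$$

These variables have three properties.

1. $\Pi\perp(M_c,\mathbf s)$, because $\mathbf s^\circ$ is i.i.d. and independent of $(M_c,\Pi)$.
2. $\mathbf x_2\perp(M_c,\mathbf s)$. Indeed, given $(M_c,\mathbf s^\circ,\boldsymbol\xi)$, both $(\mathbf s,\mathbf x_2)$ and $(\Pi^{-1}\mathbf s^\circ,\Pi^{-1}\boldsymbol\xi)$ are uniform on the pairs of type $\tau$. So, given $M_c$, the pair $(\mathbf s,\mathbf x_2)$ has law $Q_S^m\times P^m$.
3. $M_1$ is independent of $(M_c,\mathbf s,\Pi,\mathbf x_2)$, the input $\mathbf x_1$ equals $\Pi^{-1}\phi_1(M,\Pi\mathbf s)$, and $\mathbf y$ is the channel output for $(\mathbf x_1,\mathbf x_2,\mathbf s)$.

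Moreover, $H(M|\Pi,\mathbf y)\le m\gamma(\epsilon)$ by (3).

**Encoding:** By properties 1 and 2, Lemma 2 applies to $\Theta=(M_c,\mathbf s)$, $A=\Pi$ and $X=\mathbf x_2$. We apply it with a value $\eta\le\epsilon$ to be chosen below. Transmission takes place over $L$ blocks of length $m$. Block $p$ has state sequence $\mathbf s_p$ and carries independent uniform messages $M_p=(M_{c,p},M_{1,p})$. Put $\Theta_p=(M_{c,p},\mathbf s_p)$.

In block $p$, Encoder 2 sends $X_p$. By (b), this uses no state of that block. Encoder 1 knows all the $\Theta_q$, so it computes $K$ and the permutation $A_p$. It sends $A_p^{-1}\phi_1(M_p,A_p\mathbf s_p)$. Let $\mathbf y_p$ be the output block.

**Decoding:** By property 3, the law of $(M_p,A_p,\mathbf y_p)$ arises from that of $(\Theta_p,A_p,X_p)$ through the same kernel that produces $(M,\Pi,\mathbf y)$ from $(\Theta,\Pi,\mathbf x_2)$. By (c), the two resulting laws are within $\eta$. Their alphabet does not depend on $\eta$. So, by continuity of entropy, we can choose $\eta$ such that

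$$
H(M_p|A_p,\mathbf y_p)\le m(\gamma(\epsilon)+\epsilon)\qquad\text{for all }p.
$$

The blocks are dependent, but we need only the chain rule and (a):

$$
H(M^L|\mathbf y^L,\Omega)\le H(K)+\sum_{p}H(M_p|A_p,\mathbf y_p)\le Lm(\gamma(\epsilon)+2\epsilon).
$$

Fix a value of $\Omega$ for which the conditional entropy on the left obeys this bound. The $L$ blocks now form one use of a MAC with inputs $M_c^L$, $M_1^L$ and output $\mathbf y^L$. This MAC is memoryless from one group of $L$ blocks to the next. With independent uniform inputs,

$$
I(M_j^L;\mathbf y^L)\ge Lm\,(r_j-\gamma(\epsilon)-2\epsilon),\qquad j\in\{c,1\}.
$$

Apply Fact 1 to this MAC. Encoder 1 knows both outer codewords and Encoder 2 knows the common one, so the result is a punctured code for the original channel. Letting $\epsilon\to0$ shows that $(R_c,R_1)\in\mathcal C_{\rm p}$. $\square$

*Remark 2.* If the $n/(Lm)$ letters of the outer code are interleaved, each $X_{2,i}$ uses only states at distance at least $n/(Lm)$ from $i$. So Theorem 1 is unchanged if Encoder 2 is denied all $S_j$ with $|j-i|\le d_n$, for any $d_n=o(n)$.

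### B. Decoding the Input of Encoder 2 is Not Needed

By Theorem 1, we may design codes as if both encoders knew all the states, provided that the design distribution has $X_2\perp S$.

**Proposition 1.** *Consider a measure of the form $P_{S,V,X_2}P_{U,X_1|S,V}W_{Y|X_1,X_2,S}$, with $S\sim Q_S$ and $X_2\perp S$. Then $\mathcal C_{\rm p}$ contains all nonnegative pairs with*

$$
R_1\le I(U;Y|V)-I(U;S|V),\qquad R_c+R_1\le I(U,V;Y)-I(U,V;S).
$$

**Proof:** We construct noncausal codes of small imbalance by standard superposition and binning. Fix $\delta>0$.

**Codebook Generation:** For each $w_c$, draw $2^{n[I(V;S)+\delta]}$ codewords $\mathbf v(w_c,j)$ from $P_V$. For each of these and each $w_1$, draw $2^{n[I(U;S|V)+\delta]}$ satellites $\mathbf u(w_c,j,w_1,l)$ from $P_{U|V}$.

**Encoding:** Both encoders choose the first $j$ for which $\mathbf v(w_c,j)$ is jointly typical with $\mathbf s$. Encoder 1 then chooses the first $l$ for which $\mathbf u(w_c,j,w_1,l)$ is jointly typical with both. The inputs are drawn memorylessly from $P_{X_2|S,V}$ and $P_{X_1|S,U,V}$. By the covering and conditional typicality lemmas, both searches succeed and all the sequences are jointly typical, with probability tending to one.

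**Decoding:** The decoder looks for the unique message pair having some $(\mathbf v,\mathbf u)$ jointly typical with $\mathbf y$. There are two kinds of wrong candidate.

- A candidate may have the chosen $\mathbf v$ and a wrong $w_1$. Its satellite is independent of $\mathbf y$ given $\mathbf v$. These candidates are excluded with high probability if $R_1+I(U;S|V)+\delta<I(U;Y|V)$. There are none if $R_1=0$.
- A candidate may have a $\mathbf v$ that was not chosen. Then $\mathbf y$ equals the output that the same randomness would produce if this $\mathbf v$ and its satellites were deleted from the codebook. That output is independent of the candidate. By the union bound, these candidates are excluded with high probability if $R_c+R_1+I(U,V;S)+2\delta<I(U,V;Y)$.

Fix the codebooks and the encoders' randomness so that, with high probability, decoding succeeds and $(\mathbf s,\mathbf x_2)$ is typical for $Q_S\times P_{X_2}$. The imbalance is then arbitrarily small. Theorem 1 and the closedness of $\mathcal C_{\rm p}$ complete the proof. $\square$

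Replacing $V$ by $(V,X_2)$ gives the expressions in (1). The gain from the future is that $V$ no longer has to determine $X_2$.

**Theorem 2.** *For every discrete memoryless state-dependent MAC, the sum capacity and the common-message capacity with punctured state information both equal*

$$
\max_{P_{U,X_1,X_2|S}:\ X_2\perp S}\ \big[I(U;Y)-I(U;S)\big],\qquad |\mathcal U|\le|\mathcal S||\mathcal X_1||\mathcal X_2|.\tag{4}
$$

*Taking $|\mathcal X_1|=1$ gives the single-user capacity (2).*

**Proof of Achievability:** By the functional representation lemma, $(X_1,X_2)$ is a function of $(U,U',S)$ for some finite-valued $U'\perp(U,S)$. Put $V=(U,U')$. Then $I(V;Y)-I(V;S)\ge I(U;Y)-I(U;S)$. Apply Proposition 1 with this $V$, a constant satellite variable and $R_1=0$.

**Proof of the Converse:** Given a punctured code, let $(S,X_1,X_2,Y)$ be the symbols at the uniform time $T$, so that $X_2\perp S$. Put $G=(T,S^{T-1},Y_{T+1}^n)$, and let $E$ be any function of the messages and states. Then $(E,G)\leftrightarrow(S,X_1,X_2)\leftrightarrow Y$ is a Markov chain. Telescoping $H(S^{i-1},Y_i^n|E)$ over $i$ gives

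$$
H(Y^n|E)-H(S^n|E)=n\,[H(Y|E,G)-H(S|E,G)].\tag{5}
$$

Since $H(Y^n)\le nH(Y)$ and $H(S^n)=nH(S)$, we obtain the inequality of [5],

$$
I(E;Y^n)-I(E;S^n)\le n\,[I(E,G;Y)-I(E,G;S)].\tag{6}
$$

Take $E=(W_c,W_1)$ and $U=(E,G)$. Then $I(E;S^n)=0$, and Fano's inequality bounds $R_c+R_1$ by the expression in (4). The bound on $|\mathcal U|$ follows from the support lemma, preserving $P_{S,X_1,X_2}$ and $H(S|U)-H(Y|U)$. $\square$

**Example.** Let $|\mathcal X_1|=1$ and $q\ge3$. Let $S$ be uniform on $\mathcal X_2=[q]$, and let $Y=\mathbf 1\{X_2=S\}$. Thus the receiver learns which players guess their own hat colors.

With the past alone or the future alone, the capacity is $0$ by (1), since $Y\perp X_2$ and $I(U,V;Y|X_2)\le I(U,V;S|X_2)$. In general $I(U;Y)-I(U;S)\le H(Y|S)$, with equality for $U=Y$. So the noncausal capacity is $1$, while the punctured capacity is

$$
\max_{P_{X_2}}\frac1q\sum_{s}h_2\big(P_{X_2}(s)\big)=h_2(1/q),
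$$

which lies strictly between $0$ and $1$.

*Remark 3.* Vanishing error probability is essential. Identify $\mathcal S$ with a cyclic group, and let every symbol of Encoder 2 infer its own state on the assumption that $\sum_iS_i=\kappa$. For the best $\kappa$, a noncausal code with error probability $\epsilon$ becomes a punctured code that succeeds with probability at least $(1-\epsilon)/|\mathcal S|$. The strong converse therefore fails in the example.

### C. Superposition Binning is Optimal for Semideterministic Channels

Call the MAC *semideterministic* if Encoder 2 acts only through a variable $Z=f(X_2,S)$ that the receiver can read. Formally, there are maps $f,f'$ such that $W(y|x_1,x_2,s)$ depends on $x_2$ only through $f(x_2,s)$, and vanishes unless $f'(y)=f(x_2,s)$. The dependence on $x_1$ and $s$ is otherwise arbitrary.

**Theorem 3.** *For a semideterministic discrete memoryless MAC, $\mathcal C_{\rm p}$ is the closure of the set of nonnegative pairs with*

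$$
\begin{aligned}
R_1&\le I(U;Y|V,Z)-I(U;S|V,Z),\\
R_c+R_1&\le I(U,V,Z;Y)-I(U,V,Z;S)
\end{aligned}\tag{7}
$$

*for some measure $Q_SP_{X_2}P_{U,V,X_1|S,X_2}W_{Y|X_1,X_2,S}$. It suffices to take $|\mathcal V|\le|\mathcal S||\mathcal X_1||\mathcal X_2|+1$ and $|\mathcal U|\le|\mathcal S||\mathcal X_1||\mathcal X_2|$.*

Thus the region is (1), over the same measures, with $X_2$ replaced by its effect $Z$. In particular, the future states are useless when the receiver can read $X_2$ itself.

**Proof:** For achievability, redraw $X_2$ from $P_{X_2|Z,S}$, conditionally independently of $(U,V,X_1)$. This changes neither the law of $(S,X_2)$ nor that of $(S,U,V,Z,X_1,Y)$. Now apply Proposition 1 with $(V,Z)$ in place of $V$.

For the converse, keep the notation of the proof of Theorem 2. Put $E=(W_c,Z^n)$, $V=(E,G)$ and $U=W_1$, and note that $V$ determines $Z=Z_T$. The sequence $Z^n$ is a function of $Y^n$, and also a function of $(W_c,S^n)$. Hence

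$$
I(Z^n;Y^n|W_c)=H(Z^n|W_c)=I(Z^n;S^n|W_c),
$$

and (6) gives

$$
I(W_c;Y^n)=I(E;Y^n)-I(E;S^n)\le n\,[I(V;Y)-I(V;S)].
$$

Next, $W_1\perp(E,S^n)$. Subtracting (5) for $(E,W_1)$ from (5) for $E$ gives

$$
I(W_1;Y^n|W_c)=I(W_1;Y^n|E)-I(W_1;S^n|E)=n\,[I(U;Y|V)-I(U;S|V)].
$$

So the pair $\frac1n\big(I(W_c;Y^n),\,I(W_1;Y^n|W_c)\big)$ satisfies (7), and Fano's inequality completes the converse.

For the alphabet sizes, first apply the support lemma to $V$. Preserve $P_{S,X_1,X_2}$, the first bound in (7), and $H(S|U,V,Z)-H(Y|U,V,Z)$. Then apply it to $U$ for each value $v$, preserving $P_{S,X_1,X_2|V=v}$ and the same difference of entropies given $V=v$. $\square$

*Remark 4.* Given any MAC, replace $\mathcal X_2$ by the set of Shannon strategies $\mathcal S\to\mathcal X_2$ [6]. A punctured code for the new channel is precisely a noncausal code for the old one. A single-letter formula for $\mathcal C_{\rm p}$ valid for all channels would therefore also solve the general MAC with degraded message sets and noncausal states at both encoders. We do not know a solution to that problem.

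## IV. Memoryless Gaussian Case

Now let

$$
Y_i=X_{1,i}+X_{2,i}+S_i+N_i,
$$

where the noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$, independent of the states and messages. The inputs satisfy $\frac1n\sum_i\mathbb E X_{j,i}^2\le P_j$, with $P_1,P_2>0$. Write $\mathsf C(x)=\frac12\log(1+x)$.

For Gaussian states, [4] shows that the past states are useless to Encoder 2. By time reversal, so are the future states alone. In both cases the region is that of [2], whose sum capacity tends to $\mathsf C(P_1/\sigma^2)$ as the interference grows.

**Theorem 4.** *For i.i.d. real states of any law, the capacity region with punctured state information is the interference-free region, namely the union over $\rho\in[0,1]$ of the sets*

$$
R_1\le\mathsf C\Big(\frac{(1-\rho^2)P_1}{\sigma^2}\Big),\qquad
R_c+R_1\le\mathsf C\Big(\frac{P_1+P_2+2\rho\sqrt{P_1P_2}}{\sigma^2}\Big).\tag{8}
$$

*This remains true if $X_{1,i}$ may not depend on $S_i$ either.*

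*Remark 5.* With noncausal states, the removal of interference is due to Costa [14]. We use the lattice strategies of [15], which are applied to the MAC in [16]. The new step is that a sum over all blocks serves as a dither common to all of them, and each block's own state cancels from its input.

**Proof of Achievability:** Fix $\rho\in[0,1)$; the case $\rho=1$ follows by closure. Put

$$
\Gamma_c=(\sqrt{P_2}+\rho\sqrt{P_1})^2,\quad \Gamma_1=(1-\rho^2)P_1,\quad
\mu_c=\frac{\Gamma_c}{\Gamma_c+\Gamma_1+\sigma^2},\quad \mu_1=\frac{\Gamma_1}{\Gamma_1+\sigma^2}.
$$

By [17], for every $\delta>0$ there is a lattice in some dimension $m$ whose Voronoi cell has volume $\nu$ and second moment per dimension $\Gamma$ with $2\pi e\,\Gamma\le(1+\delta)\nu^{2/m}$. For $j\in\{c,1\}$, let $\Lambda_j$ be this lattice scaled to second moment $\Gamma_j$. Reduction modulo $\Lambda_j$ is always to the Voronoi cell.

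**Encoding:** Use $B$ blocks of length $m$, and fix a positive integer $q$. Let $\hat{\mathbf s}_{j,b}$ be the point of $\Lambda_j/q$ nearest to $\mu_j\mathbf s_b$. Then $K_j=\sum_b\hat{\mathbf s}_{j,b}\bmod\Lambda_j$ takes at most $q^m$ values. Let the data vectors $\mathbf a_{j,b}$ be independent and uniform on the Voronoi cells, and set

$$
\begin{aligned}
\mathbf t_{c,b}&=\Big[\mathbf a_{c,b}+\sum_{b'\ne b}\hat{\mathbf s}_{c,b'}\Big]\bmod\Lambda_c,\\
\mathbf t_{1,b}&=\Big[\mathbf a_{1,b}-\mu_1\mathbf t_{c,b}+\sum_{b'\ne b}\hat{\mathbf s}_{1,b'}\Big]\bmod\Lambda_1 .
\end{aligned}
$$

The encoders send

$$
\mathbf x_{2,b}=\sqrt{P_2/\Gamma_c}\;\mathbf t_{c,b},\qquad
\mathbf x_{1,b}=\rho\sqrt{P_1/\Gamma_c}\;\mathbf t_{c,b}+\mathbf t_{1,b}.
$$

Neither input depends on $\mathbf s_b$. Given all the states, $\mathbf t_{c,b}$ and $\mathbf t_{1,b}$ are independent and uniform on their cells. Hence Encoder $j$ uses power $P_j$.

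**Decoding:** The output is $\mathbf y_b=\mathbf t_{c,b}+\mathbf t_{1,b}+\mathbf s_b+\mathbf n_b$. Substitution gives

$$
\mu_j\mathbf y_b-K_j\equiv\mathbf a_{j,b}+\mathbf e_{j,b}\pmod{\Lambda_j},
$$

where

$$
\begin{aligned}
\mathbf e_{c,b}&=(\mu_c-1)\mathbf t_{c,b}+\mu_c(\mathbf t_{1,b}+\mathbf n_b)+(\mu_c\mathbf s_b-\hat{\mathbf s}_{c,b}),\\
\mathbf e_{1,b}&=(\mu_1-1)\mathbf t_{1,b}+\mu_1\mathbf n_b+(\mu_1\mathbf s_b-\hat{\mathbf s}_{1,b}).
\end{aligned}
$$

The second moment per dimension of $\mathbf e_{j,b}$ is $D_j=(1-\mu_j)\Gamma_j+O(q^{-2})$. Reduction modulo $\Lambda_j$ does not increase the norm, so $h(\mathbf a_{j,b}|\mathbf y_b,K_j)\le\frac m2\log(2\pi eD_j)$. Since the data vectors are independent,

$$
\frac{I(\mathbf a_j^B;\mathbf y^B)}{Bm}\ \ge\ \frac{\sum_bI(\mathbf a_{j,b};\mathbf y_b,K_j)-H(K_j)}{Bm}\ \ge\ \frac12\log\frac{\Gamma_j}{(1+\delta)D_j}-\frac{\log q}{B}.
$$

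Apply Fact 1, treating $B$ blocks as one letter. Under random coding the energies of these letters are bounded and i.i.d. So some codebook has both a small error probability and, with high probability, empirical powers close to $P_1,P_2$. Its expected powers are then also close to $P_1,P_2$, and starting from slightly smaller powers meets the constraints.

Now let $B\to\infty$, then $q\to\infty$, then $\delta\to0$. We obtain

$$
R_c=\mathsf C\Big(\frac{\Gamma_c}{\Gamma_1+\sigma^2}\Big),\qquad R_1=\mathsf C\Big(\frac{\Gamma_1}{\sigma^2}\Big),
$$

which is the corner of (8). The rest of (8) is reached by sending part of the common message as individual data.

**Proof of the Converse:** Let $p_1\le P_1$ and $p_2\le P_2$ be the average powers of a code. Write $\frac1n\sum_i\mathbb E[X_{1,i}X_{2,i}]=r\sqrt{p_1p_2}$ with $|r|\le1$. For every real $c$,

$$
\begin{aligned}
I(W_1;Y^n|W_c,S^n)&\le h(X_1^n-cX_2^n+N^n)-h(N^n),\\
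I(W_c,W_1;Y^n|S^n)&\le h(X_1^n+X_2^n+N^n)-h(N^n).
\end{aligned}
$$

The best $c$ makes the average power of $X_1^n-cX_2^n$ equal to $(1-r^2)p_1$, where we take $r=0$ if $p_1p_2=0$. The Gaussian maximum-entropy bound and Fano's inequality then give (8) with $\rho=|r|$, up to terms that vanish with the error probability. The union of the sets (8) is closed, which completes the proof. $\square$
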